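# How Many Pay Grades Are Enough? Sharp Rates for Incentivizing Human Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

A company that buys preference data cannot observe an annotator's effort, so it ties pay to $n$ inspected samples. For continuous effort, Liu, Wang, Ma and Li (2025a) showed that the loss relative to the first-best has order $1/\sqrt{n\log n}$ under binary contracts. Linear contracts, which use $n+1$ wages, attain the optimal order $1/n$. We determine what happens between these extremes. Three wage levels reduce the loss to order $n^{-1}\sqrt{\log n/\log\log n}$. For every fixed $K\ge3$, the optimal loss with $K$ levels is asymptotic to
$$(\sqrt2-1)\,\frac{\kappa}{\mathcal I n}\sqrt{\frac{\ell_{K-2}(n)}{\ell_{K-1}(n)}},$$
where $\ell_j$ is the $j$-fold iterated logarithm, $\mathcal I$ is the Fisher information, and $\kappa/(\mathcal In)$ is the asymptotic loss of the best unrestricted contract. The optimal rate is attainable if and only if the number of levels is at least $\log^*n-O(1)$. The optimal constant is attainable if and only if that number exceeds $\log^*n$ by a diverging amount. We also find the exact constant for binary contracts, and show that linear contracts attain the optimal constant when the wage range accommodates them. The results on wage levels hold for general smooth signal families and impose all incentive constraints.

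## 1 Introduction

The alignment of large language models relies on preference labels from paid annotators. Careful labeling is costly, and the company sees only noisy evidence of it, such as agreement with an expert or consistency on repeated questions. Pay that responds to this evidence creates incentives. It also exposes the annotator to risk, for which the company must compensate.

Liu et al. (2025a) measure this cost by the gap between the first-best and second-best values of a principal-agent problem with $n$ monitored samples. Their main theorem gives a gap of $\Theta(1/\sqrt{\mathcal In\log n})$ for binary contracts. They also obtain $\Theta(1/(\mathcal In))$ for linear contracts and a lower bound of the same order for all contracts. For a scheme with three pay grades, or any fixed larger number, these results leave a range of almost $\sqrt n$ between the upper and lower bounds. They also leave the leading constants undetermined.

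We settle both questions. The table gives the gap for each contract class, with constants defined in (2.2).

| Wage levels | Implied by Liu et al. (2025a) | This paper |
|---|---|---|
| $2$ | $\Theta(1/\sqrt{n\log n})$ | $\sim\kappa_{\rm bin}/\sqrt{\mathcal In\log n}$ |
| $3$ | $\Omega(1/n)$ and $O(1/\sqrt{n\log n})$ | $\sim(\sqrt2-1)\frac{\kappa}{\mathcal In}\sqrt{\log n/\log\log n}$ |
| fixed $K\ge3$ | $\Omega(1/n)$ and $O(1/\sqrt{n\log n})$ | $\sim(\sqrt2-1)\frac{\kappa}{\mathcal In}\sqrt{\ell_{K-2}/\ell_{K-1}}$ |
| $\log^*n+M$, $M$ large | $\Omega(1/n)$ and $O(1/\sqrt{n\log n})$ | $\frac{\kappa}{\mathcal In}\big(1+\frac{\sqrt3\pi/2+o_M(1)}{M^2}+o_n(1)\big)$ |
| unrestricted | $\Theta(1/n)$ | $\sim\kappa/(\mathcal In)$ |

One additional wage thus removes the entire polynomial disadvantage of binary contracts. A binary contract uses a single penalty both to prevent complete shirking and to set the marginal incentive. With three wages, a severe but very rare penalty does the first job and a mild one does the second. Each further wage repeats this division on an exponentially smaller scale.

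Section 2 describes the model and Section 3 states the results. All proofs are in Appendix A.

### 1.1 Related literature

**Annotation monitoring and management.** The model is that of Liu et al. (2025a), which is the closest work. Liu et al. (2025b) extend the $1/\sqrt{n\log n}$ rate to bonuses awarded by a test on the maximum likelihood estimator. Their contracts remain binary. Yin, Su and Li (2026) study annotator incentives in a different limit, in which an AI assistant becomes very accurate.

**Contract design.** Frick, Iijima and Ishii (2023) study convergence rates to the first-best with finitely many actions. In that setting two wages already give the optimal exponential rate. Georgiadis and Szentes (2020) obtain binary wages when the principal designs the monitoring. Li and Yang (2020) characterize optimal partitions of performance data into finitely many wage categories. Their results concern the shape of the partition, whereas ours concern its cost as the sample grows. Azevedo and Wolff (2025) give conditions under which only the local incentive constraint matters. Our iterated logarithms come from the nonlocal constraints. We know of no earlier sharp rate in this model for any fixed $K\ge3$.

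Several ingredients are borrowed:

- Writing contracts in utility units follows Grossman and Hart (1983). Rare and severe penalties go back to Mirrlees (1999).
- Reducing the agency cost to a variance appears in Sadzik and Stacchetti (2015), Frick et al. (2023) and Liu et al. (2025a).
- The placement of a single threshold and the Cramér–Rao lower bound are from Liu et al. (2025a), who point to Kirkegaard (2017) for the latter idea.
- The quantity $\kappa/(\mathcal In)$ is the analogue of the risk premium in Holmström and Milgrom (1987).
- The probabilistic tools are local asymptotic normality (Le Cam, 1986), change of measure by Hölder's inequality, Cramér's moderate deviation theorem, and the quantization formula of Panter and Dite (1951).

## 2 Problem Setup

### 2.1 Principal-agent model for data annotation

The annotator (agent) chooses a quality $\eta\in[0,1]$ and receives a wage $w\in[\underline w,\overline w]$. The agent's utility is $G(w)-E(\eta)$, with outside option $U_0$. The company (principal) obtains $\mu(\eta)-w$. Write $h=G^{-1}$. The first-best value is
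$$\mathcal C=\max_{\eta\in[0,1]}\{\mu(\eta)-h(U_0+E(\eta))\}.\tag{2.1}$$

**Assumption 2.1.** The functions $G$ and $E$ are $C^2$, with $G'>0$, $G''<0$, $E''\ge0$, and $E'>0$ on $(0,1]$. The function $\mu$ is continuous and concave. Moreover $U_0+E([0,1])\subset(G(\underline w),G(\overline w))$, and the maximizer $\eta^*$ in (2.1) lies in $(0,1)$.

These conditions follow from those of Liu et al. (2025a). The objective in (2.1) is strictly concave, so $\eta^*$ is unique. Put
$$u^*=U_0+E(\eta^*),\qquad \Delta=E(\eta^*)-E(0),\qquad B(x,y)=h(x)-h(y)-h'(y)(x-y),$$
and define
$$\kappa=\tfrac12h''(u^*)E'(\eta^*)^2,\qquad \kappa_{\rm bin}=E'(\eta^*)\,\frac{B(u^*-\Delta,u^*)}{\Delta}.\tag{2.2}$$

The principal observes $\mathcal D_n=(D_1,\dots,D_n)$, drawn i.i.d. from a law $\mathcal P_\eta$. A *contract* is a measurable function $F_n(\mathcal D_n)$ with values in $[\underline w,\overline w]$. It has *$K$ levels* if it takes at most $K$ values, and $K=\infty$ means no restriction. We do not require monotonicity or a threshold form.

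A pair $(F_n,\eta)$ is *feasible* if
$$\mathbb E_\eta G(F_n)-E(\eta)\ge U_0\quad\text{(IR)},\qquad \eta\in\arg\max_{\eta'\in[0,1]}\{\mathbb E_{\eta'}G(F_n)-E(\eta')\}\quad\text{(IC)}.$$
Let $\mathcal C_n^K$ be the supremum of $\mu(\eta)-\mathbb E_\eta F_n$ over feasible pairs with $K$ levels. Let $\tilde{\mathcal C}_n^K$ be the same supremum with $\eta=\eta^*$ imposed.

Throughout, $\Gamma_n(K)$ stands for **either** gap, $\mathcal C-\mathcal C_n^K$ or $\mathcal C-\tilde{\mathcal C}_n^K$. Every statement holds for both, because we prove lower bounds for the smaller gap and upper bounds for the larger.

### 2.2 Monitoring probability model

**Assumption 2.2.**

1. The map $\eta\mapsto\mathcal P_\eta$ is continuous in total variation, and $\mathcal P_\eta\ne\mathcal P_{\eta^*}$ for $\eta<\eta^*$.
2. On a compact neighborhood $N$ of $\eta^*$, the laws have positive densities $f_\eta$ with respect to a common measure, and $\log f_\eta(x)$ is $C^3$ in $\eta$. The envelope $H=\sup_{\eta\in N}\sum_{j=1}^3|\partial_\eta^j\log f_\eta|$ satisfies $\mathbb E_{\eta^*}e^{\lambda H}<\infty$ for some $\lambda>0$.
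3. With $s_\eta=\partial_\eta\log f_\eta$ and $\mathcal I(\eta)=\mathbb E_\eta s_\eta^2$, we have $\mathcal I:=\mathcal I(\eta^*)>0$.

Both monitoring methods of Liu et al. (2025a), expert-based and self-consistency, produce agreement indicators
$$D_i=A_i\sim\mathrm{Bernoulli}(p(\eta)),\qquad p(\eta)=\tfrac{1+c\eta}{2},\quad c\in(0,1].\tag{2.3}$$
This family satisfies Assumption 2.2 with $\mathcal I=c^2/(1-c^2\eta^{*2})$. So does any nondegenerate one-parameter exponential family whose natural parameter is a $C^3$ function of $\eta$, has positive derivative, and stays in the interior of its domain.

Finally, let $\ell_0=n$ and $\ell_{j+1}=\log\ell_j$, and put $\log^*n=\min\{j:\ell_j\le1\}$. Logarithms are natural. All primitives are fixed as $n\to\infty$, and $\sim$ means that the ratio tends to one.

## 3 Incentivizing Human Annotators with Few Wage Levels

### 3.1 Binary contracts

We first sharpen the main theorem of Liu et al. (2025a) to an asymptotic equality.

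**Theorem 3.1.** *Under Assumptions 2.1 and 2.2,*
$$\Gamma_n(2)\sim\frac{\kappa_{\rm bin}}{\sqrt{\mathcal I\,n\log n}}.$$

The constant involves $\Delta$, the effort cost saved by shirking completely. The single penalty must be at least this large, however informative the monitoring is.

### 3.2 Multi-level contracts

Algorithm 1 describes a three-level contract for the model (2.3). Here $\phi$ is the standard normal density, $\bar A=n^{-1}\sum_iA_i$, and $p^*=p(\eta^*)$.

> **Algorithm 1: Three-level contract**
>
> **Input:** the agreement rate $\bar A$ and a small $\varepsilon>0$.
>
> 1. Set $\sigma=(\mathcal In)^{-1/2}$ and $Y=\sqrt n\,(p^*-\bar A)/\sqrt{p^*(1-p^*)}$.
> 2. For the severe penalty, set $b_1=(1+\varepsilon)\Delta/(E'(\eta^*)\sigma)$ and $a_1=(\sqrt2+\varepsilon)\sqrt{\log n}$.
> 3. For the mild penalty, set $b=(\sqrt2-1+4\varepsilon)\sqrt{\log n}$ and let $a>0$ solve $b\phi(a)=1$.
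> 4. With $S=b_1\mathbf 1\{Y>a_1\}+b\mathbf 1\{Y>a\}$, pay
> $$h\Big(u^*-E'(\eta^*)\,\sigma\,\frac{S-\mathbb E_{\eta^*}S}{\mathbb E_{\eta^*}[SY]}\Big).$$

For large $n$ this contract implements $\eta^*$. Among three-level contracts it is asymptotically optimal up to a factor $1+O(\varepsilon)$. This is the case $K=3$ of our main result.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, let $K\ge3$ be fixed. More generally, let $K=K_n\ge3$ satisfy $\log^*n-K_n\to\infty$. Then*
$$\Gamma_n(K)\sim(\sqrt2-1)\,\frac{\kappa}{\mathcal I\,n}\sqrt{\frac{\ell_{K-2}}{\ell_{K-1}}}.$$

#### Proof Sketch of Theorem 3.2

Measure reductions in effort in standard errors, and measure penalties in units of the effort cost of one standard error. Reducing effort by $t$ then saves about $t$ and shifts an approximately standard normal statistic by $t$. The principal's loss is about $\kappa/(\mathcal In)$ times the variance of the penalty.

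**Upper bound.**

**Step 1. Place a large penalty where it costs almost nothing.** A penalty of size $e^{r/2}$ has negligible variance if its threshold is slightly beyond $\sqrt{2r}$. It deters deviations that come within about $\sqrt r$ of the threshold. Deviations up to $(\sqrt2-1)\sqrt r$ remain undeterred.

**Step 2. Iterate.** Preventing complete shirking takes a penalty of order $\sqrt n$, so we start at $r=\log n$. The remaining deviations call for a penalty of size $(\sqrt2-1)\sqrt{\ell_1}$. The next has size $(\sqrt2-1)\sqrt{\ell_2}$, and so on.

**Step 3. Use the last penalty for the marginal incentive.** Its size is $b\approx(\sqrt2-1)\sqrt{\ell_{K-2}}$. The first-order condition puts its threshold at $a\approx\sqrt{\ell_{K-1}}$, and its variance is about $b/a$.

**Lower bound.**

**Step 1. Find a wage on every scale.** Hölder's inequality with exponents $\sqrt2$ and $2+\sqrt2$ shows that, in any contract of moderate variance, penalties above $e^{r/2}$ are ineffective against deviations just below $(\sqrt2-1)\sqrt r$. Some smaller penalty must deter those deviations. Repeating the argument accounts for $K-1$ of the $K$ levels.

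**Step 2. Price the marginal incentive.** Every penalty is now at least about $b$. The first-order condition then forces a variance of at least about $b/a$.

The full proof is in Appendix A.3.

### 3.3 The number of levels needed for optimality

The next theorem identifies the unrestricted benchmark and describes the regime just beyond Theorem 3.2.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2:*

*(a) $\Gamma_n(\infty)\sim\kappa/(\mathcal In)$.*

*(b) As the integer $M\to\infty$,*
$$\limsup_{n\to\infty}\left|\frac{\mathcal In}{\kappa}\,\Gamma_n(\log^*n+M)-1-\frac{\sqrt3\,\pi}{2M^2}\right|=o(M^{-2}).$$

About $\log^*n$ wages are spent on deterring large deviations. The other $M$ approximate a normal variable as well as $M$ points can.

**Corollary 3.4 (How many levels are enough?).** *For any sequence $K_n\ge2$:*

*(a) $\Gamma_n(K_n)=O(1/n)$ if and only if $K_n\ge\log^*n-O(1)$.*

*(b) $\Gamma_n(K_n)\sim\Gamma_n(\infty)$ if and only if $K_n-\log^*n\to\infty$.*

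### 3.4 Linear contracts

Liu et al. (2025a) prove that linear contracts have the optimal rate and note that their result does not decide the constant. Theorem 3.3(a) supplies the benchmark for deciding it.

**Proposition 3.5.** *Consider (2.3) under Assumption 2.1. Put $w^*=h(u^*)$ and $b^*=2E'(\eta^*)/(cG'(w^*))$, and suppose*
$$\underline w<w^*-b^*p^*,\qquad w^*+b^*(1-p^*)<\overline w.$$
*Then both gaps for contracts affine in $\bar A$ are asymptotic to $\kappa/(\mathcal In)$.*

The hypothesis says that a line with the required slope fits inside the wage range. Theorems 3.1–3.3 need no such condition.

### 3.5 Implications for monitoring

The exact constants give a quantitative comparison of monitoring methods. For methods with informations $\mathcal I_1$ and $\mathcal I_2$, the ratio of the first gap to the second tends to $\sqrt{\mathcal I_2/\mathcal I_1}$ with two wages. It tends to $\mathcal I_2/\mathcal I_1$ with any fixed $K\ge3$. To reach a small gap $g$, two wages require order $g^{-2}/\log(1/g)$ inspections, while three require order $g^{-1}\sqrt{\log(1/g)/\log\log(1/g)}$.

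These statements are asymptotic, and iterated logarithms grow slowly. For example, the factor $(\sqrt2-1)\sqrt{\log n/\log\log n}$ is still below one at $n=10^6$. Theorem 3.2 should therefore not be used as a numerical approximation at ordinary sample sizes.

## 4 Conclusion

With continuous effort, the polynomial loss from using few wages is specific to binary contracts. Three wages come within a factor of order $\sqrt{\log n/\log\log n}$ of the optimal gap. Every further wage strictly improves the rate, and no fixed number attains $1/n$. The transition occurs at $\log^*n$ levels. Sharp finite-sample bounds and multidimensional effort are not addressed here.

## A Proofs and Additional Discussions

### A.1 Notation and Common Reductions

Let $Z$ be standard normal, with distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. Put
$$\beta=\sqrt2-1,\qquad T=4\sqrt{\log n}.$$
Constants $C$ may depend on the primitives and on fixed parameters $\varepsilon,\theta$, but not on $n,K,r$ or $M$. Fix $\varepsilon_0\in(0,1/10)$ with $u^*-(1+3\varepsilon_0)\Delta>G(\underline w)$, which Assumption 2.1 permits. The *loss* of a feasible pair is $\mathcal C$ minus the principal's payoff.

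Given base actions $\eta_n\to\eta^*$, define
$$\sigma=(n\mathcal I(\eta_n))^{-1/2},\qquad Y=-\sigma\sum_{i=1}^n s_{\eta_n}(D_i),$$
$$\gamma(t)=\frac{E(\eta_n)-E(\eta_n-\sigma t)}{E'(\eta_n)\sigma},\qquad L=\frac{E(\eta_n)-E(0)}{E'(\eta_n)\sigma}.$$
Here $t$ ranges over values with $\eta_n-\sigma t\in[0,1]$. From now on $\mathbb P_t$ and $\mathbb E_t$ refer to the action $\eta_n-\sigma t$, so $\mathbb P_0$ is the law under the base action. Norms of functions of the data are taken under $\mathbb P_0$. For actions in $N$, write $\Lambda_t=d\mathbb P_t/d\mathbb P_0$.

We have $L\asymp\sqrt n$. Convexity and monotonicity of $E$ give
$$\gamma(t)\le\min\{t,L\}.\tag{A.1}$$
Also $\gamma(t)=(1+o(1))t$ uniformly for $|t|\le T$.

Two probability estimates, Lemmas A.5 and A.6, are proved in Section A.7. They do not depend on the rest of the appendix.

**Upper bounds.** For all upper bounds the base action is $\eta^*$. We use the statistic $W$ of Lemma A.6, which equals $Y$ outside an event of exponentially small $\mathbb P_0$-probability.

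A *staircase* is a finite sum $S(y)=\sum_jb_j\mathbf 1\{y>a_j\}$ with heights $b_j>0$ and thresholds $|a_j|\le T/2$. Put
$$m(t)=\mathbb E\,S(Z+t)=\sum_jb_j\bar\Phi(a_j-t),\qquad m_n(t)=\mathbb E_tS(W).$$
The associated contract pays $h(u)$, where
$$u=u^*-E'(\eta^*)\,\sigma\,\frac{S(W)-m_n(0)}{m_n'(0)}.\tag{A.2}$$
A staircase with $K-1$ steps gives a contract with $K$ levels.

**Lemma A.1.** *Fix $\delta>0$. Suppose a sequence of staircases satisfies the following for some $t_-,t_+\in(0,T]$:*

- *(I1) $m''(t)\ge n^{-1/4}m(t)$ on $[-t_-,t_+]$;*
- *(I2) $t_-m'(0)\ge(1+\delta)m(0)$;*
- *(I3) $m(t)\ge(1+\delta)(m(0)+m'(0)t)$ on $[t_+,T]$;*
- *(I4) $(1+\delta)L\le\sum_jb_j/m'(0)\le(1+2\varepsilon_0)L$.*

*Then $m_n'(0)\sim m'(0)$. For large $n$, the contract (A.2) and the action $\eta^*$ form a feasible pair with loss $\mathbb E_0B(u,u^*)$.*

*Suppose also that $m'(0)\ge1/2$, that one threshold equals $(\sqrt2+\varepsilon)\sqrt{\log n}$ for a fixed $\varepsilon>0$, and that the other steps have total height $O(\sqrt{\log n})$. Then the loss is at most*
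$$\frac{\kappa}{\mathcal In}\left[(1+o(1))\frac{\operatorname{Var}_0S(W)}{m'(0)^2}+o(1)\right].\tag{A.3}$$

*Proof.* Summing Lemma A.6(a) over the steps gives
$$|m_n^{(j)}(t)-m^{(j)}(t)|\le n^{-1/3}m(t)\qquad(|t|\le T,\ j=0,1,2).\tag{A.4}$$
By (I2), $m(0)\le Tm'(0)$, so $m_n'(0)\sim m'(0)$. Together with (I4), this gives
$$u^*-(1+3\varepsilon_0)\Delta\le u\le u^*+O(\sigma T),$$
so the wages are admissible. Since $\mathbb E_0u=u^*$, IR binds, and the loss is $\mathbb E_0h(u)-h(u^*)=\mathbb E_0B(u,u^*)$.

IC is the inequality $m_n(t)\ge m_n(0)+m_n'(0)\gamma(t)$ for every $t$. Using (A.1), we check it on four ranges.

- On $[-t_-,t_+]$, (I1) and (A.4) make $m_n$ convex, so it lies above its tangent at zero.
- For $t<-t_-$, (I2) gives $m_n(0)+m_n'(0)t\le0\le m_n(t)$.
- On $[t_+,T]$, (I3) and (A.4) give $m_n(t)\ge m_n(0)+m_n'(0)t$.
- For $t\ge T$, Lemma A.6(b) gives $m_n(t)\ge(1-o(1))\sum_jb_j$ uniformly. By (I4) and $T=o(L)$, this exceeds $m_n(0)+m_n'(0)L$.

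For (A.3), the event $W>(\sqrt2+\varepsilon)\sqrt{\log n}$ has probability $o(1/n)$, and $B$ is bounded. Off this event, $u-u^*\to0$ uniformly, so $B(u,u^*)=(\frac12h''(u^*)+o(1))(u-u^*)^2$. Taking expectations gives (A.3). ∎

We will repeatedly use the following consequence of $\bar\Phi(x)\le\phi(x)/x$:
$$\partial_t^2\bar\Phi(a-t)=(a-t)\phi(a-t)\ge\bar\Phi(a-t)\qquad(t\le a-1).\tag{A.5}$$

**Lower bounds.** For each lower bound we choose feasible pairs $(F_n,\eta_n)$ whose losses $\mathcal L_n$ are within $n^{-2}$ of the infimum for the class in question. The corresponding upper bound then controls $\mathcal L_n$. The base action is $\eta_n$. Put $u=G(F_n)$ and $\bar u=\mathbb E_0u$, and define
$$X=\frac{\bar u-u}{E'(\eta_n)\sigma},\qquad V=\mathbb E_0X^2,\qquad X^\circ=X\mathbf 1\{|X|\le n^{1/4}\},\qquad V^\circ=\mathbb E_0(X^\circ)^2.$$

**Lemma A.2.** *If $\mathcal L_n\to0$, then $\eta_n\to\eta^*$ and $\bar u\to u^*$. For large $n$, we have $\mathcal L_n\ge\mathbb E_0B(u,\bar u)$, $V\le Cn\mathcal L_n$, and*
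$$\mathbb E_0X=0,\qquad\mathbb E_tX\ge\gamma(t)\ \text{ for all }t,\qquad\mathbb E_0[XY]=1,\qquad\sup X\ge L.\tag{A.6}$$
*If moreover $V\le\log n$, then*
$$\mathbb E_0[X^\circ Y]=1+o(1),\qquad V^\circ\ge1-o(1),\qquad\mathcal L_n\ge(1-o(1))\frac{\kappa V^\circ}{\mathcal In}.\tag{A.7}$$

*Proof.* Write
$$\mathcal L_n=\big[\mathcal C-\mu(\eta_n)+h(U_0+E(\eta_n))\big]+\big[h(\bar u)-h(U_0+E(\eta_n))\big]+\mathbb E_0B(u,\bar u).$$
The three terms are nonnegative, by (2.1), IR and convexity respectively. The first tends to zero, so $\eta_n\to\eta^*$. The second then gives $\bar u\to u^*$. Since $h''$ has a positive minimum, the third gives $V\le Cn\mathcal L_n$.

The inequality $\mathbb E_tX\ge\gamma(t)$ restates IC. Equality holds at the interior point $t=0$, and differentiating there gives $\mathbb E_0[XY]=1$. The deviation to zero effort gives $\sup X\ge L$.

By Hölder's inequality, Markov's inequality and Lemma A.5,
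$$|\mathbb E_0[(X-X^\circ)Y]|\le V^{1/2}\,\|Y\|_4\,(V/\sqrt n)^{1/4}=o(1).$$
Since $\mathbb E_0Y^2=1$, Cauchy–Schwarz gives $V^\circ\ge1-o(1)$. On $\{|X|\le n^{1/4}\}$ we have $u\to u^*$ uniformly. A second-order expansion of $B$ on this event gives the last claim. ∎

Finally, $(Y-a)_+^j\le j!\,a^{-j}e^{a(Y-a)}$, so Lemma A.5 gives
$$\mathbb E_0(Y-a)_+^j\le Ca^{-j}e^{-a^2/2}\qquad(j=1,2,\ \ 1\le a\le\log n).\tag{A.8}$$

### A.2 Proof of Theorem 3.1

**Part I: Upper bound.** Fix $\varepsilon\in(0,\varepsilon_0]$. Take one step of height $b=(1+\varepsilon)L$, with threshold $a>0$ solving $b\phi(a)=1$. Then $a\sim\sqrt{\log n}$, $m'(0)=1$ and $m(0)\sim1/a$.

Apply Lemma A.1 with $t_-=1$, $t_+=a-1$ and $\delta=\varepsilon/2$. Condition (I1) follows from (A.5), and (I2) and (I4) are immediate. For (I3), note that $m(t)\ge b\bar\Phi(1)\gg T$ when $t\ge a-1$.

The high utility level is $u^*+O(\sigma)$ and contributes $O(1/n)$ to the loss. The low level is $u^*-(1+\varepsilon)\Delta+o(1)$ and has probability $(1+o(1))/(ab)$. The loss is therefore
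$$(1+o(1))\,\frac{E'(\eta^*)\,B(u^*-(1+\varepsilon)\Delta,u^*)}{(1+\varepsilon)\Delta\,\sqrt{\mathcal In\log n}}.$$
Now let $\varepsilon\downarrow0$.

**Part II: Lower bound.** By (A.6), $X=b(\mathbf 1_A-\alpha)$ for some $b>0$ and some event $A$ with $\alpha=\mathbb P_0(A)$, and $b(1-\alpha)\ge L$. Hence $\alpha\le V/L^2\to0$. Bounded wages give $b=O(\sqrt n)$. With $a=\sqrt{\log n}$, (A.8) yields
$$1=b\,\mathbb E_0[\mathbf 1_AY]\le b\alpha a+b\,\mathbb E_0(Y-a)_+=b\alpha a+o(1).$$
On $A$ we have $u=\bar u-d$, where
$$d=E'(\eta_n)\sigma b(1-\alpha)\ge\Delta_n:=E(\eta_n)-E(0).$$
The function $x\mapsto B(\bar u-x,\bar u)$ is convex and vanishes at zero, so its ratio to $x$ is nondecreasing. Therefore
$$\mathcal L_n\ge\alpha B(\bar u-d,\bar u)\ge\alpha d\,\frac{B(\bar u-\Delta_n,\bar u)}{\Delta_n}\ge(1-o(1))\frac{\kappa_{\rm bin}}{\sqrt{\mathcal In\log n}}.\qquad∎$$

### A.3 Proof of Theorem 3.2

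**Part I: Upper bound.** We first construct the penalties that deter large deviations. Fix $\varepsilon\in(0,\varepsilon_0]$ and let $1\le r\le\log n$. Let $k$ be the least index with $\ell_k\le r$. For $1\le j\le k$, put $r_j=\max\{\ell_j,r\}$. Then $r_1=\log n$, $r_k=r$, and $e^{r_j}\ge r_{j-1}$ for $j\ge2$.

The *ladder with floor $r$* is the $k$-step staircase $S^{\rm lad}$ with
$$a_j=(\sqrt2+\varepsilon)\sqrt{r_j},\qquad b_1=(1+\varepsilon)L,\qquad b_j=(\beta+4\varepsilon)e^{r_j/2}\quad(j\ge2).$$
Write $g(t)=\mathbb E\,S^{\rm lad}(Z+t)$. Since $\varepsilon\le1/10$,
$$(1-\varepsilon)(\beta+4\varepsilon)\ge(1+\varepsilon)(\beta+2\varepsilon).\tag{A.9}$$

**Lemma A.3.** *There is $r_\varepsilon$ such that, whenever $r_\varepsilon\le r\le\log n$:*

*(a) $g(t)\ge(1+\varepsilon)t$ for $(\beta+2\varepsilon)\sqrt r\le t\le T$;*

*(b) $g(0)+g'(0)+\|S^{\rm lad}(W)\|_2\le Ce^{-\varepsilon r/2}$;*

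*(c) $g''(t)\ge g(t)$ for $t\le\sqrt r$.*

*Proof.* Uniformly in $j$, we have $b_j\asymp e^{r_j/2}$ and $r_j\ge r_\varepsilon$. Taking $r_\varepsilon$ large also makes $n$ large.

(a) Put $\tau_j=(\beta+2\varepsilon)\sqrt{r_j}$ for $j\ge1$, and $\tau_0=T$. If $\tau_j\le t\le2a_j$, then
$$b_j\bar\Phi(a_j-t)\ge b_j\bar\Phi\big((1-\varepsilon)\sqrt{r_j}\big)\ge\frac{e^{(\varepsilon-\varepsilon^2/2)r_j}}{C\sqrt{r_j}}\ge4a_j\ge2t.$$
If $t\ge2a_j$, then
$$b_j\bar\Phi(a_j-t)\ge(1-\varepsilon)b_j\ge(1+\varepsilon)\tau_{j-1}.$$
The last inequality uses (A.9) for $j\ge2$, and $L\gg T$ for $j=1$. So step $j$ alone contributes at least $(1+\varepsilon)t$ on $[\tau_j,\tau_{j-1}]$. These intervals cover $[\tau_k,T]$.

(b) By Lemma A.6(a) and Minkowski's inequality, each of the three terms is at most
$$C\sum_jb_j\phi(a_j)^{1/2}\le C\sum_je^{-\varepsilon r_j/2}.$$
All $r_j$ are at least $r$, and $r_1,\dots,r_{k-1}$ are spaced at least one apart. The sum is therefore at most $Ce^{-\varepsilon r/2}$.

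(c) This follows from (A.5), since $a_j-1\ge\sqrt r$. ∎

Now put $k=K-2$ and $r=\ell_k$. The hypothesis on $K$ gives $r\to\infty$, and the ladder with floor $r$ has exactly $k$ steps. Add one more step, of height $b=(\beta+4\varepsilon)\sqrt r$, with threshold $a>0$ solving $b\phi(a)=1$. Then $a\sim\sqrt{\log r}=\sqrt{\ell_{k+1}}$. The resulting staircase $S$ has $K-1$ steps. By Lemma A.3(b), $m(0)\to0$ and $m'(0)\to1$.

We apply Lemma A.1 with $t_-=1$, $t_+=a-1$ and $\delta=\varepsilon/2$. Condition (I1) follows from (A.5) and Lemma A.3(c), and (I2) is immediate. The heights other than $b_1$ sum to $O(\sqrt{\log n})$, which gives (I4). For (I3), it suffices to show $m(t)\ge(1+\varepsilon)t$ on $[a-1,T]$.

- On $[a-1,2a]$, we have $m(t)\ge b\bar\Phi(1)\ge4a$.
- On $[2a,(\beta+2\varepsilon)\sqrt r]$, we have $m(t)\ge(1-\varepsilon)b$, and (A.9) applies.
- On the remaining interval, Lemma A.3(a) applies.

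Finally, $b^2\bar\Phi(a)\sim b/a\to\infty$. Lemmas A.6(a) and A.3(b) thus give $\|S(W)\|_2^2\le(1+o(1))b/a$. By (A.3), the loss is at most
$$(1+o(1))(\beta+4\varepsilon)\frac{\kappa}{\mathcal In}\sqrt{\ell_k/\ell_{k+1}}.$$
Letting $\varepsilon\downarrow0$ proves the upper bound.

**Part II: Lower bound.** The next lemma shows that every good contract, whatever its form, has a wage on each scale of the ladder.

**Lemma A.4.** *For each $\theta\in(0,\beta)$ there is a constant $C_\theta$ with the following property. Consider feasible pairs with finitely many levels and $\mathcal L_n\to0$. For all large $n$ and every $k\ge1$ with $\ell_k\ge\max\{V,C_\theta\}$, the function $X$ takes at least $k+1$ distinct values in $[\theta\sqrt{\ell_k},\infty)$.*

*Proof.* Put $x_0=L$ and $x_j=\theta\sqrt{\ell_j}$ for $1\le j\le k$. These numbers decrease, and $x_{j-1}\ge e^{\ell_j/2}/C$. By (A.6), $X$ has a value in $[x_0,\infty)$. We show that it has a value in each $[x_j,x_{j-1})$.

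Fix $\theta'\in(\theta,\beta)$ and put $t=\theta'\sqrt{\ell_j}$. Use the conjugate exponents $p=\sqrt2$ and $q=2+\sqrt2$. They satisfy $(p-2)/p=-\beta$ and $q-1=1/\beta$. For $x>0$,
$$\|X\mathbf 1\{X\ge x\}\|_p\le(Vx^{p-2})^{1/p}=V^{1/p}x^{-\beta}.$$
Lemma A.5 gives $\|\Lambda_t\|_q\le2e^{t^2/(2\beta)}$. Since $V\le\ell_j$, Hölder's inequality yields
$$\mathbb E_t\big[X\mathbf 1\{X\ge x_{j-1}\}\big]\le C\,\ell_j^{1/p}\exp\Big(-\frac{\beta^2-\theta'^2}{2\beta}\,\ell_j\Big)\le1,$$
provided $C_\theta$ is large. By IC, for large $n$ and large $C_\theta$,
$$\mathbb E_t\big[X\mathbf 1\{X<x_{j-1}\}\big]\ge\gamma(t)-1\ge x_j>0.$$
So $X$ takes a value in $[x_j,x_{j-1})$. All estimates are uniform in $j$. ∎

Let $k=K-2$, fix $\theta\in(0,\beta)$, and put $x=\theta\sqrt{\ell_k}$. Part I and Lemma A.2 give
$$V=O\big(\sqrt{\ell_k/\ell_{k+1}}\big)=o(x).$$
By Lemma A.4, $X$ has $K-1$ values in $[x,\infty)$. It has mean zero, so its one remaining value is some $-z\le0$. Since $\mathbb E_0X_+\le V/x\to0$ and $\mathbb P_0(X>0)\le V/x^2\to0$, we get $z\to0$.

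Put $a=\sqrt{\ell_{k+1}}$. Pointwise,
$$X^\circ Y\le aX_+^\circ+X_+^\circ(Y-a)_++z|Y|,\qquad X^\circ_+\le(X^\circ)^2/x.$$
Take expectations and use (A.7), (A.8) and $e^{-a^2/2}=\ell_k^{-1/2}$. This gives
$$1-o(1)\le\frac{aV^\circ}{x}+C\big(V\ell_k^{-1/2}\big)^{1/2}+z=\frac{aV^\circ}{x}+o(1).$$
Hence $V^\circ\ge(1-o(1))\theta\sqrt{\ell_k/\ell_{k+1}}$. Apply (A.7) and let $\theta\uparrow\beta$. ∎

### A.4 Proof of Theorem 3.3

Let $Q_M=\inf\mathbb E\operatorname{dist}(Z,\mathcal Q)^2$, where the infimum is over sets $\mathcal Q\subset\mathbb R$ of at most $M$ points. The high-resolution quantization theorem (Graf and Luschgy, 2000, Theorem 6.2), applied to the normal law, states that
$$M^2Q_M\to\frac1{12}\Big(\int\phi^{1/3}\Big)^3=\frac{\sqrt3\,\pi}{2}.\tag{A.10}$$
In Parts I and II, $M$ is large and fixed while $n\to\infty$. We write $o_M$ for errors as $M\to\infty$.

**Part I: Upper bound in (b).** Put
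$$R=\log M,\qquad\rho=M^{-3/4},\qquad\xi=M^{-5/4},\qquad M'=M-1-\lceil3R/\rho\rceil\sim M.$$

*Construction.* Choose $M'$ points that attain $Q_{M'}$ up to $M^{-3}$. Cut $(-R,2R]$ into left-open cells, using the midpoints between consecutive chosen points and a uniform grid of mesh at most $\rho$. Including $-R$ and $2R$, there are at most $M-1$ cut points. Define
$$v(y)=z(y)+\tfrac\xi2z(y)^2,\qquad z(y)=\min\{(y+R)_+,3R\}.$$
Let $S^c$ equal the Lebesgue average of $v$ on each cell, and equal $v$ outside $(-R,2R]$. This is a staircase with at most $M-1$ steps, bounded by $4R$. Write $m_c(t)=\mathbb E\,S^c(Z+t)$.

*Convexity.* The function $S^c-v$ is $O(\rho)$ and integrates to zero on each cell. Its primitive is therefore $O(\rho^2)$ and compactly supported. Integration by parts shows that $m_c(t)$ and $\mathbb E\,v(Z+t)$ differ by $O(\rho^2)$, uniformly in $t$, as do their first two derivatives. Moreover,
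$$\partial_t^2\,\mathbb E\,v(Z+t)=\phi(R+t)+\xi\big[\Phi(2R-t)-\Phi(-R-t)\big]-(1+3\xi R)\phi(2R-t).$$
On $[-R-1,R]$ the bracket is at least $\Phi(R)-\Phi(1)\ge1/10$. Both $\rho^2$ and $\phi(R)$ are $o_M(\xi)$. It follows that
$$m_c''\ge\xi/20\ \text{ on }[-R-1,R],\qquad m_c(0)=R+O(\xi R^2),\qquad m_c'(0)=1+O(\xi R).\tag{A.11}$$

*Variance.* On each cell, $S^c-R$ is within $O(\xi R^2)$ of the midpoint. The density $\phi$ varies over the cell by a factor $1+O(R\rho)$, so the midpoint is within $O(R\rho^2)$ of the conditional mean of $Z$. That conditional mean minimizes squared error among constants, and the nearest chosen point is constant on the cell. The region outside $(-R,2R]$ contributes $o_M(M^{-2})$ to the squared error. Thus
$$\|S^c(Z)-R-Z\|_2\le(Q_{M'}+M^{-3})^{1/2}+o_M(M^{-1}).$$
Since $m_c'(0)=\mathbb E[Z\,S^c(Z)]$, orthogonal projection onto the span of $1$ and $Z$ gives
$$\operatorname{Var}S^c(Z)\le m_c'(0)^2+\|S^c(Z)-R-Z\|_2^2\le m_c'(0)^2\big(1+Q_M+o_M(M^{-2})\big).\tag{A.12}$$

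*Incentives.* Let $S=S^c+S^{\rm lad}$, where the ladder has $\varepsilon=\varepsilon_0$ and floor $r=R^2$. The ladder has at most $\log^*n$ steps, so the contract has at most $\log^*n+M$ levels. Apply Lemma A.1 with $t_-=R+1$, $t_+=R$ and $\delta=1/(2R)$.

- (I1) follows for large $n$ from (A.11), $m_c\le4R$ and Lemma A.3(c).
- (I2) follows from (A.11) and Lemma A.3(b).
- For $R\le t\le T$, Lemma A.3(a) gives $m(t)\ge m_c(0)+(1+\varepsilon_0)t$. The right side of (I3) is at most $m_c(0)+1+(1+\varepsilon_0/2)t$, which is smaller for large $M$.
- The heights other than $b_1$ sum to $O(\sqrt{\log n})$, and $m'(0)=1+o_M(1)$. This gives (I4).

We have $m'(0)\ge m_c'(0)$ and $\operatorname{Var}_0S^c(W)\to\operatorname{Var}S^c(Z)$. The ladder changes the standard deviation by at most $Ce^{-\varepsilon_0R^2/2}=o_M(M^{-2})$. By (A.3) and (A.12),
$$\limsup_n\frac{\mathcal In}{\kappa}\Gamma_n(\log^*n+M)\le1+Q_M+o_M(M^{-2}).$$

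**Part II: Lower bound in (b).** By Part I and Lemma A.2, $V\le C$ for large $n$, with $C$ independent of $M$. Let $k$ be the largest index with $\ell_k\ge M^{10}$. Then $\log^*n\le k+1+\log^*(M^{10})$.

Lemma A.4 with $\theta=1/3$ gives $k+1$ values of $X$ that are at least $M^5/3$. At most $M+\log^*(M^{10})$ values lie below $M^5/3$. Divide these by $V^\circ$ and add the point zero. The resulting set $\mathcal Q_n$ has at most $M''=M+\log^*(M^{10})+1$ points, and
$$\operatorname{dist}(Y,\mathcal Q_n)^2\le(Y-X^\circ/V^\circ)^2+Y^2\mathbf 1\{X\ge M^5/3\}.$$
By (A.7), the first term on the right has mean $1-1/V^\circ+o(1)$. By Cauchy–Schwarz and Markov's inequality, the second has mean at most $CM^{-5}$.

By Lemma A.5, $Y$ converges to $Z$ in law and in second moment, so they can be coupled with $\|Y-Z\|_2\to0$. Distance to a set is 1-Lipschitz. The left side therefore has mean at least $Q_{M''}-o(1)$. Since $V^\circ-1\ge1-1/V^\circ$,
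$$\liminf_nV^\circ\ge1+Q_{M''}-CM^{-5}.$$
Together with (A.7), (A.10) and Part I, this proves (b).

**Part III: Proof of (a).** We have $\Gamma_n(\infty)\le\Gamma_n(\log^*n+M)$ for every $M$, so Part I gives $\limsup_n\mathcal In\Gamma_n(\infty)\le\kappa$. The matching lower bound is (A.7), which holds for arbitrary contracts. ∎

### A.5 Proof of Corollary 3.4

The gap is nonincreasing in $K$.

(a) Suppose $\log^*n-K_n\to\infty$ along a subsequence. Theorem 3.2, applied to $\max\{K_n,3\}$, gives $n\Gamma_n(K_n)\to\infty$ along it.

Conversely, there is $M_0$ such that $\Gamma_n(K)$ is at most twice the expression in Theorem 3.2 whenever $3\le K\le\log^*n-M_0$. Otherwise we could select a sequence violating that theorem. For fixed $M\ge M_0$ and $K=\log^*n-M$, the number $\ell_{K-2}$ is bounded in terms of $M$, and $\ell_{K-1}>1$. Hence $\Gamma_n(\log^*n-M)=O(1/n)$.

(b) If $K_n-\log^*n\to\infty$, use Theorem 3.3 and monotonicity. Otherwise, for every sufficiently large fixed $M$, we have $K_n\le\log^*n+M$ along a subsequence. By Theorem 3.3, the ratio $\Gamma_n(K_n)/\Gamma_n(\infty)$ has lower limit at least $1+M^{-2}$ along it. ∎

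### A.6 Proof of Proposition 3.5

The lower bound is Theorem 3.3(a). For the upper bound, consider wages $w+b(\bar A-p^*)$ with $(w,b)$ in a small rectangle around $(w^*,b^*)$. These are admissible by hypothesis.

For large $n$ and each $b$, monotonicity in $w$ gives a unique $w_n(b)$ that makes IR bind at $\eta^*$. It is continuous in $b$. Taylor's theorem gives, uniformly in $b$,
$$w_n(b)=w^*-\frac{G''(w^*)}{2G'(w^*)}\cdot\frac{b^2p^*(1-p^*)}{n}+o(1/n).$$

The expected monetary utility is the Bernstein polynomial of the concave function $\psi(x)=G(w_n(b)+b(x-p^*))$, evaluated at $p(\eta)$. Its second derivative in $p$ is a nonnegative combination of second differences of $\psi$, so it is concave in $\eta$. Its derivative in $\eta$ at $\eta^*$ is
$$\tfrac c2\,n\,\mathbb E\big[\psi((J+1)/n)-\psi(J/n)\big],\qquad J\sim\mathrm{Binomial}(n-1,p^*).$$
This converges to $\frac c2bG'(w^*)$, uniformly in $b$. By the intermediate value theorem, it equals $E'(\eta^*)$ for some $b_n\to b^*$. Concavity then gives IC.

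The loss is $w_n(b_n)-w^*$. Since $h''(u^*)=-G''(w^*)/G'(w^*)^3$ and $\mathcal I=c^2/(4p^*(1-p^*))$, it is asymptotic to $\kappa/(\mathcal In)$. ∎

### A.7 Technical Lemmas

**Lemma A.5.** *Let $\eta_n\to\eta^*$ and fix $q>1$. Then $\mathcal I(\eta_n)\to\mathcal I$ and, uniformly for $|t|\le\log n$,*
$$\mathbb E_0e^{tY}=e^{t^2/2+o(1)},\qquad\mathbb E_0\Lambda_t^q=e^{q(q-1)t^2/2+o(1)}.$$
*In particular, $Y$ converges to $Z$ in law and in all moments.*

*Proof.* We have $f_\eta\le f_{\eta^*}e^{|\eta-\eta^*|H}$. On a smaller neighborhood of $\eta^*$, the function $e^{\lambda H/2}\sup_\eta f_\eta$ is therefore integrable. This justifies differentiation under the integral. It also gives continuity of $\mathcal I(\cdot)$ and the identities $\mathbb E_\eta s_\eta=0$ and $\mathbb E_\eta\partial_\eta s_\eta=-\mathcal I(\eta)$.

Consider the functions $x\mapsto\mathbb E_\eta e^{-xs_\eta}$ and $x\mapsto\mathbb E_\eta(f_{\eta-x}/f_\eta)^q$. At zero, both have value one and derivative zero. Their second derivatives there are $\mathcal I(\eta)$ and $q(q-1)\mathcal I(\eta)$. Their third derivatives are at most $C\,\mathbb E_\eta[(1+H)^3e^{q|x|H}]$ in absolute value, which is uniformly bounded for small $x$.

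Expand at $x=\sigma t$ and raise to the power $n$. The error in the exponent is $O((\log n)^3/\sqrt n)$. ∎

**Lemma A.6.** *Take the base action $\eta^*$. There is a statistic $W$ with values in $(-\infty,\infty]$, equal to $Y$ outside an event of exponentially small $\mathbb P_0$-probability, such that:*

*(a) For large $n$, all $|a|,|t|\le T$ and $j=0,1,2$,*
$$\big|\partial_t^j\,\mathbb P_t(W>a)-\partial_t^j\,\bar\Phi(a-t)\big|\le n^{-1/3}\,\bar\Phi(a-t).$$

*(b) $\inf_{T\le t\le\eta^*/\sigma}\mathbb P_t(W>T/2)\to1$.*

*In the model (2.3), one may take $W=Y$.*

*Proof.* **Construction and (b).** The function $\eta\mapsto\mathbb E_\eta s_{\eta^*}$ vanishes at $\eta^*$ and has derivative $\mathcal I$ there. So for some $\zeta\in(0,\eta^*)$ and all $0\le\sigma t\le\zeta$, we have $\mathbb E_tY\ge3t/4$ and $\operatorname{Var}_tY\le C$. For such $t\ge T$, Chebyshev's inequality gives $\mathbb P_t(Y\le T/2)\le C/T^2$.

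By Assumption 2.2(1) and compactness, there are $d>0$ and finitely many sets $\mathcal A_i$ with the following property. Each $\eta\in[0,\eta^*-\zeta]$ satisfies $|\mathcal P_\eta(\mathcal A_i)-\mathcal P_{\eta^*}(\mathcal A_i)|>2d$ for some $i$.

Set $W=+\infty$ if the empirical frequency of some $\mathcal A_i$ differs from $\mathcal P_{\eta^*}(\mathcal A_i)$ by more than $d$. Otherwise set $W=Y$. By Hoeffding's inequality, the event $\{W=+\infty\}$ is exponentially unlikely at $\eta^*$, and its probability tends to one uniformly on $[0,\eta^*-\zeta]$. This proves (b).

In (2.3), $\mathbb E_tY=t$ and $\operatorname{Var}_tY\le C$ for all $t$, so no modification of $Y$ is needed.

**Proof of (a).** Let $\epsilon_n$ denote any bound of the form $C(\log n)^C/\sqrt n$. Call a quantity *negligible* if it is uniformly smaller than every fixed negative power of $n$. Since $\bar\Phi(a-t)\ge\bar\Phi(2T)\ge n^{-C}$, negligible errors can be ignored.

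Let $\Omega$ be the event on which
$$W=Y,\qquad|Y|\le\log n,\qquad\Big|\sum_i\partial_\eta s_{\eta^*}(D_i)+n\mathcal I\Big|\le\sqrt n\log n,\qquad\sum_iH(D_i)\le n(\mathbb E_{\eta^*}H+1).$$
By Bernstein's inequality for variables with an exponential moment, $\mathbb P_0(\Omega^c)$ is negligible.

The function $\chi(t)=\log\Lambda_t$ has $\chi(0)=0$ and $\chi'(0)=Y$. On $\Omega$, it satisfies $|\chi''(t)+1|\le\epsilon_n$ for $|t|\le T$. Put $\psi_j(y)=\partial_t^je^{ty-t^2/2}$. Integrating the bound on $\chi''$ gives
$$|\partial_t^j\Lambda_t-\psi_j(Y)|\le\epsilon_n\psi_0(Y)\quad\text{on }\Omega.$$
For large $n$ we also have $|\partial_t^j\Lambda_t|\le(1+\sum_iH(D_i))^2\Lambda_t$ everywhere. By Lemma A.5, both $\partial_t^j\Lambda_t$ and $\psi_j(Y)$ have $L^2$ norm at most $n^C$. Their contributions from $\Omega^c$ are therefore negligible, by Cauchy–Schwarz.

Write $I_j=\mathbb E_0[\psi_j(Y)\mathbf 1\{a<Y\le\log n\}]$. Up to negligible terms, we have shown
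$$\big|\partial_t^j\,\mathbb P_t(W>a)-I_j\big|\le\epsilon_nI_0.\tag{A.13}$$

We now use Cramér's theorem (Petrov, 1975, Chapter VIII). It states that, for a standardized sum of $n$ i.i.d. variables whose moment generating function is finite near zero, the probabilities of the tails beyond $y$ and $-y$ both equal $\bar\Phi(y)(1+O((1+y^3)/\sqrt n))$, uniformly for $0\le y\le n^{1/6}$. Hence $\mathcal R(y)=\mathbb P_0(Y\le y)-\Phi(y)$ satisfies $|\mathcal R(y)|\le\epsilon_n\phi(y)$ for $|y|\le\log n$.

On this range, $|\psi_j|+|\psi_j'|\le C(\log n)^C\psi_0$. Also $\psi_0(y)\phi(y)=\phi(y-t)$. Integration by parts against $\mathcal R$ gives
$$\Big|I_j-\int_a^{\log n}\psi_j(y)\phi(y)\,dy\Big|\le\epsilon_n\big[\phi(a-t)+\phi(\log n-t)+\bar\Phi(a-t)\big].$$
The integral equals $\partial_t^j\bar\Phi(a-t)$ up to a negligible term. The term $\phi(\log n-t)$ is negligible, and $\phi(a-t)\le C(1+T)\bar\Phi(a-t)$. Thus
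$$|I_j-\partial_t^j\bar\Phi(a-t)|\le\epsilon_n\bar\Phi(a-t).$$
Combining this with (A.13) and $\epsilon_n=o(n^{-1/3})$ proves (a). ∎
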